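\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered,noline]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\def\opt{\mathsf{opt}}
\def\SMK{\mathsf{SMK}}
\def\LA{\mathsf{LA}}
\def\DLA{\mathsf{DLA}}
\def\RLA{\mathsf{RLA}}
\def\KA{\mathsf{KA}}
\def\CLA{\mathsf{CLA}}
\def\Offer{\mathsf{Offer}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Simple Linear Query $(4+\epsilon)$-Approximation for\\
Non-monotone Submodular Maximization under Knapsack Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of the main result of Pham, Tran, Ha and Thai
on non-monotone submodular maximization under a knapsack constraint. They showed
that $O(n\log(1/\epsilon)/\epsilon)$ queries suffice for a deterministic factor of
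$6+\epsilon$ and for a randomized factor of $4+\epsilon$. We obtain both
guarantees from one deterministic algorithm, $\CLA$, with factor $4+\epsilon$ and
the same query complexity. This also improves the
$O(n\log^2(1/\epsilon)/\epsilon^2)$ bound of Liu and Zhang for that deterministic
factor. The proof consists of two elementary lemmas and rests on two ideas:
(1) solving an ordinary knapsack problem on the gains recorded in one scan, and
(2) extending a prefix of one greedy solution by the next element of a second,
disjoint solution. It uses no probability and no algorithm for unconstrained
submodular maximization.
\end{abstract}

\section{Introduction}
An instance of Submodular Maximization under a Knapsack constraint ($\SMK$)
consists of a ground set $V$ of $n$ elements with positive costs, a budget $B$, and
a non-negative submodular function $f$ that need not be monotone. The task is to
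find a set of largest value among those of cost at most $B$. The problem models
revenue maximization, data summarization and budgeted cuts. Since evaluating $f$ is
usually the expensive step, algorithms are compared by their number of queries.

Pham, Tran, Ha and Thai~\cite{PTHT} were the first to reach a constant factor with
linearly many queries. Their main result is that
$O(n\log(1/\epsilon)/\epsilon)$ queries give factor $6+\epsilon$ deterministically
(algorithm $\DLA$) and factor $4+\epsilon$ in expectation (algorithm $\RLA$). In
its corrected form, their development takes five routines and ten lemmas. Two later
papers study deterministic algorithms, but neither implies the full result:
\cite{Pham24} reaches only $5+\epsilon$, and \cite{LZ} needs more queries
(Table~\ref{tab:1}). We therefore ask: \textit{Can one short argument deliver both
guarantees?}

All three papers grow two disjoint greedy solutions, and two obstacles separate this
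method from factor $4$. First, the most expensive optimal element may take nearly
the whole budget, so that it cannot be added to a useful greedy prefix. For this
case, \cite{PTHT} and \cite{LZ} run a separate algorithm built on unconstrained
submodular maximization. Second, the greedy element that follows the analyzed
prefix may itself be optimal, and its gain is then charged twice. This is avoided
by randomization in~\cite{PTHT}, and in~\cite{LZ} by a new greedy run for every
guess of the prefix cost.

\begin{table}[h]
\centering\small
\begin{tabular}{lccc}
\toprule
\textbf{Reference}&\textbf{Factor}&\textbf{Query complexity}&\textbf{Type}\\
\midrule
Pham et al.~\cite{PTHT} ($\DLA$)&$6+\epsilon$&$O(n\log(1/\epsilon)/\epsilon)$&Deterministic\\
Pham et al.~\cite{PTHT} ($\RLA$)&$4+\epsilon$&$O(n\log(1/\epsilon)/\epsilon)$&Randomized\\
Pham~\cite{Pham24}&$5+\epsilon$&$O(n\log(1/\epsilon)/\epsilon)$&Deterministic\\
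Liu and Zhang~\cite{LZ}&$4+\epsilon$&$O(n\log^2(1/\epsilon)/\epsilon^2)$&Deterministic\\
\midrule
$\CLA$ (Algorithm~\ref{alg:cla})&$4+\epsilon$&$O(n\log(1/\epsilon)/\epsilon)$&Deterministic\\
\bottomrule
\end{tabular}
\caption{Linear query algorithms for non-monotone $\SMK$.}
\label{tab:1}
\end{table}

\paragraph{Our Contributions.}
We prove that a deterministic algorithm, $\CLA$, has factor $4+\epsilon$ and makes
$O((n/\epsilon)\log(2/\epsilon))$ queries for every $\epsilon\in(0,1)$
(Theorem~\ref{theo:cla}). It replaces both $\DLA$ and $\RLA$ and meets the
guarantees of each. The proof is short because each obstacle is removed inside a
step that is needed anyway.
\begin{enumerate}
\item The scan that estimates the optimal value also settles the case of a very
expensive optimal element. We treat its recorded gains as weights and solve
ordinary knapsack problems. This takes polynomial time and no queries.
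\item The double charge disappears when the offending element is also tried in the
prefix of the other solution. One greedy run then serves all guesses of the prefix
cost.
\end{enumerate}

\paragraph{Paper Organization.}
Section~\ref{sec:related} reviews earlier work and the techniques we borrow.
Section~\ref{sec:preli} fixes notation. Section~\ref{sec:algs} gives the algorithms
and proves the theorem from two lemmas, whose proofs are in the Appendix.
Section~\ref{sec:con} concludes.

\section{Related Works}\label{sec:related}
Among randomized algorithms, those based on the multilinear extension reach factors
below $3$ but make many queries; see, e.g.,~\cite{BF19}. With nearly linear query
complexity, Amanatidis et al.~\cite{AFLLR} obtained $5.83+\epsilon$ and Han et
al.~\cite{Han21} obtained $4+\epsilon$. $\RLA$~\cite{PTHT} achieves the latter
factor with linearly many queries. Its analysis combines a $19$-approximation
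called $\LA$, a sampling lemma, an identity for stopped random sums, and randomized
double greedy~\cite{BFNS}.

Among deterministic algorithms, Han et al.~\cite{Han21} obtained $6+\epsilon$ with
nearly linear query complexity, and Sun et al.~\cite{Sun} obtained $4+\epsilon$
through enumeration, with roughly cubic query complexity. The work closest to ours
is that of Liu and Zhang~\cite{LZ}. They call $\LA$, repeat the greedy for each
guess, and design a bicriteria algorithm on top of a deterministic
$(2+\epsilon)$-approximation for the unconstrained problem.

Most of our ingredients are known. Growing two disjoint solutions is due
to~\cite{AKS,Han20}, decreasing thresholds to~\cite{BV}, and augmenting prefixes by
one element to~\cite{YZA}. Algorithm~\ref{alg:cla} keeps the skeleton of $\DLA$,
including its grid of prefix costs (see also~\cite{LFKK}) and its case distinction
on the most expensive optimal element. The charging in Lemma~\ref{lem:cla} follows
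\cite{Han20,Sun,Pham24,LZ}. The scan and the suffix argument for
Algorithm~\ref{alg:ka} adapt $\LA$ and its monotone
predecessors~\cite{Kuhnle,LFKK}. The gains along a chain give a linear lower bound
on $f$; this goes back to Edmonds~\cite{Edmonds} and was used for maximization
in~\cite{IJB}. To our knowledge, using this bound against the first obstacle is
new, as is our remedy for the second.

\section{Preliminaries}\label{sec:preli}
Write $S+e=S\cup\{e\}$ and $f(e|S)=f(S+e)-f(S)$. As in~\cite{PTHT}, the function
$f:2^V\to\mathbb R_{\ge0}$ is given by a value oracle, satisfies $f(\emptyset)=0$,
and is submodular: $f(e|S)\ge f(e|T)$ whenever $S\subseteq T$ and $e\notin T$.
Costs, gains and weights of elements extend to sets by summation. We scale the
costs so that $B=1$, and call $S$ \emph{feasible} if $c(S)\le1$.

Let $O$ be an optimal solution and $\opt=f(O)$. The analysis assumes $\opt>0$,
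since otherwise every feasible set is optimal. Let $r$ be a most expensive element
of $O$, and put
\[
K=O\setminus\{r\},\qquad \delta=\epsilon/16<1/16 .
\]
Submodularity and non-negativity give the standard inequalities
\begin{align}
\opt&\le f(O\cup P)+f(O\cup Q)&&\text{if }P\cap Q=\emptyset,\label{eq:disjoint}\\
f(O\cup P)&\le f(P\cup H)+\sum_{e\in O\setminus(H\cup P)}f(e|P)
&&\text{if }H\subseteq O.\label{eq:expand}
\end{align}

Both algorithms grow two disjoint sequences $X,Y$, called \emph{chains}, by the
following operation.
\begin{quote}
$\Offer(e,\theta,b)$, for $e\notin X\cup Y$ and a threshold $\theta\ge0$. Say that
$e$ \emph{fits} a chain $T$ if $c(T+e)\le b$. Among the chains that $e$ fits, let
$T$ maximize $f(e|T)$. If $T$ exists and $f(e|T)\ge\theta c(e)$, record the
\emph{gain} $g(e)=f(e|T)$ and append $e$ to $T$. Otherwise reject $e$.
\end{quote}
Scan orders and tie-breaking are fixed. Gains are non-negative and $f(P)=g(P)$ for
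every prefix $P$ of a chain, so values never decrease along a chain. Suppose that
$e$ fits $T$ when it is offered, and that a set $P\not\ni e$ contains $T$ as it was
at that moment. Then submodularity gives
\begin{equation}\label{eq:offer}
f(e|P)\le
\begin{cases}
g(e)&\text{if the offer was accepted,}\\
\theta c(e)&\text{if it was rejected.}
\end{cases}
\end{equation}

Finally, for the ordinary knapsack problem on $m$ items with explicitly given
weights, a feasible set of weight at least $1/(1+\delta)$ times the maximum can be
found deterministically in time polynomial in $m$ and $1/\delta$~\cite{IK}. (Items
of negative weight are discarded.) We use this only to keep the running time
polynomial. Exhaustive search would make no queries either.

\section{Proposed Algorithms}\label{sec:algs}
We first present $\KA$, which estimates $\opt$ and is already a
$(4+\epsilon)$-approximation when $c(K)\le\delta^2$. The main algorithm $\CLA$ uses
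the estimate to handle $c(K)>\delta^2$.

\subsection{$\KA$ Algorithm}
$\KA$ (\textbf{K}napsack-based \textbf{A}pproximation, Algorithm~\ref{alg:ka})
scans the elements of cost at most $1/2$ once, ignoring the budget. It then looks
for a heavy feasible set made of part of one chain and at most one further element.

The reason is that $(K\cap T)+r$ is such a set for either chain $T$. When $K$ is
cheap, \eqref{eq:disjoint} and~\eqref{eq:expand} bound $\opt$ by essentially six
terms: for each chain, its value, the gains of its elements from $K$, and the
marginal value of $r$. A single knapsack solution pays for the last two together,
which leaves four terms.

\begin{algorithm}[h]
\KwIn{An instance $(f,V,1)$ and $\delta$.}
$X\leftarrow\emptyset$, $Y\leftarrow\emptyset$\;
\lForEach{$e\in V$ with $c(e)\le1/2$}{$\Offer(e,\max\{f(X),f(Y)\}/\delta,\infty)$}
\ForEach{$T\in\{X,Y\}$}{
  Set $w_T(e)\leftarrow g(e)$ for $e\in T$, and $w_T(e)\leftarrow f(e|T)$ for
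  $e\in V\setminus T$\;
  \lForEach{$e\in V$}{$Z_{T,e}\leftarrow$ a $(1+\delta)$-approximate solution of
  $\max\{w_T(Z):Z\subseteq T+e,\ c(Z)\le1\}$}
}
\Return a set $Z_{T,e}$ of largest value $f(Z_{T,e})$\;
\caption{$\KA$ Algorithm}\label{alg:ka}
\end{algorithm}

\begin{lemma}\label{lem:ka}
$\KA$ makes at most $6n$ queries and returns a feasible set whose value $\Gamma$
satisfies
\[
\opt\le(1+\delta)(1+2\delta)\bigl(4+2c(K)/\delta\bigr)\Gamma .
\]
In particular, $\opt\le3\Gamma/\delta$ always, and $\opt\le(4+15\delta)\Gamma$ if
$c(K)\le\delta^2$.
\end{lemma}
The proof is in Appendix~\ref{app:ka}.

\subsection{$\CLA$ Algorithm}
$\CLA$ (\textbf{C}ross-augmented \textbf{L}inear query \textbf{A}pproximation,
Algorithm~\ref{alg:cla}) builds two new chains with decreasing thresholds, now
within the budget. For a cap $q$, the \emph{$q$-prefix} of a chain is its longest
prefix of cost at most $q$. The next element of the chain is its \emph{crossing
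element}. If the whole chain costs at most $q$, the crossing element $u$ is
\emph{absent}, and we read $S+u=S$ and $g(u)=0$.

For each cap, $\DLA$ augments the two prefixes by one element. $\CLA$ does the same,
and also augments each prefix after giving it the crossing element of the
\emph{other} chain.

\begin{algorithm}[h]
\KwIn{An instance $(f,V,1)$ and $\epsilon\in(0,1)$.}
$\delta\leftarrow\epsilon/16$, $S_0\leftarrow\KA(f,V,1,\delta)$,
$\Gamma\leftarrow f(S_0)$, $X\leftarrow\emptyset$, $Y\leftarrow\emptyset$\;
$G\leftarrow\{\delta^2(1+\delta)^j:j=0,1,2,\dots\}\cap[0,\delta^{-4}]$\;
\ForEach{$\gamma\in G$ in decreasing order}{
  \lForEach{$e\in V\setminus(X\cup Y)$}{$\Offer(e,\gamma\Gamma,1)$}
}
$\mathcal C\leftarrow\{S_0,X,Y\}$\;
\ForEach{$q\in G$ with $q\le1$}{
  Let $P,Q$ be the $q$-prefixes of $X,Y$, and $x,y$ their crossing elements\;
  Add to $\mathcal C$ every feasible set $R+e$ with $R\in\{P,\,Q,\,P+y,\,Q+x\}$ and
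  $e\in V$\;
}
\Return a set of largest value in $\mathcal C$\;
\caption{$\CLA$ Algorithm}\label{alg:cla}
\end{algorithm}

Let $M$ be the value returned. All candidates in $\mathcal C$ are feasible, so
$\Gamma,f(X),f(Y)\le M\le\opt$. When $c(K)>\delta^2$, we fix the cap $q\in G$ with
$q\le c(K)<(1+\delta)q$. Since $q+c(r)\le c(O)\le1$,
\begin{equation}\label{eq:fits}
\text{a $q$-prefix together with any one element of $O$ is feasible.}
\end{equation}
The next lemma, proved in Appendix~\ref{app:cla}, bounds one term
of~\eqref{eq:disjoint}.

\begin{lemma}\label{lem:cla}
Suppose $c(K)>\delta^2$. Let $T\in\{X,Y\}$ have $q$-prefix $P$ and crossing element
$u$. Let $D$ be the other chain at the moment $u$ is appended, or at the end if $u$
is absent. If $r\in H\subseteq O$ and $A=O\setminus H$, then
\[
f(O\cup P)\le f(P\cup H)+g(A\cap D)+g(P\setminus A)+g(u)+4\delta M .
\]
If $P\cup H$ is infeasible, the term $g(u)$ can be omitted.
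\end{lemma}

\begin{theorem}\label{theo:cla}
For every $\epsilon\in(0,1)$, the deterministic algorithm $\CLA$ makes
$O((n/\epsilon)\log(2/\epsilon))$ queries and returns a feasible set of value at
least $\opt/(4+\epsilon)$.
\end{theorem}
\begin{proof}
Each threshold costs at most $2n$ queries and each cap at most $4n$. The total is
at most $6n(1+|G|)$, and
$|G|\le1+6\ln(1/\delta)/\ln(1+\delta)=O(\log(2/\epsilon)/\epsilon)$.

If $c(K)\le\delta^2$, Lemma~\ref{lem:ka} gives the factor. Otherwise take
$P,Q,x,y$ at the cap $q$ fixed above. The candidates are symmetric in the two
chains, so we may assume that $x$ is appended before $y$ or that $y$ is absent.
Then the set $D$ of Lemma~\ref{lem:cla} for $X$ lies in $Q$.

Let $H=\{r,x\}$ if $x\in O$, let $H=\{r\}$ otherwise, and put $A=O\setminus H$.
Apply Lemma~\ref{lem:cla} to $X$ with $\{r\}$, and to $Y$ with $H$:
\begin{align*}
f(O\cup P)&\le f(P+r)+g(K\cap Q)+g(P\setminus K)+g(x)+4\delta M,\\
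f(O\cup Q)&\le f(Q\cup H)+g(A\cap X)+g(Q\setminus A)+g(y)+4\delta M.
\end{align*}
By~\eqref{eq:fits}, $P+r$ is a candidate, so $f(P+r)\le M$. The sets
$(P\setminus K)+x$ and $A\cap X$ are disjoint subsets of $X$, so their gains total
at most $f(X)\le M$. Since $x\notin Q$, the sets $K\cap Q$ and $Q\setminus A$
partition $Q$. Adding the two bounds and using~\eqref{eq:disjoint} gives
\[
\opt\le(2+8\delta)M+\bigl[f(Q\cup H)+f(Q)+g(y)\bigr].
\]
If $Q\cup H$ is feasible, it is a candidate. As $f(Q)+g(y)\le f(Y)\le M$, the
bracket is at most $2M$.

If $Q\cup H$ is infeasible, we omit $g(y)$. By~\eqref{eq:fits}, $H$ then consists
of two distinct elements $r,x$, and both $Q+r$ and $Q+x$ are candidates.
Submodularity gives
\[
f(Q\cup H)+f(Q)\le f(Q+r)+f(Q+x)\le2M .
\]
In both cases $\opt\le(4+8\delta)M\le(4+\epsilon)M$.
\end{proof}

\section{Conclusions}\label{sec:con}
Both guarantees of~\cite{PTHT} follow from one deterministic algorithm and two short
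lemmas. In particular, factor $4+\epsilon$ within
$O(n\log(1/\epsilon)/\epsilon)$ queries does not require randomness. Our results
concern query complexity. The knapsack computations in $\KA$ add polynomial work
outside the oracle, and we have not evaluated $\CLA$ experimentally.

\appendix
\section*{Appendix}

\section{Proof of $\KA$ Algorithm}\label{app:ka}
\begin{proof}[Proof of Lemma~\ref{lem:ka}]
The scan, the weights and the final comparison take at most $2n$ queries each. Let
$T$ be a final chain, $T'$ the other one, and $F=\max\{f(X),f(Y)\}$.

Build any $Z\subseteq T+e$ in chain order, with an element outside $T$ coming last.
By submodularity each element adds at least its weight, so $f(Z)\ge w_T(Z)$.
Applying this to $Z_{T,e}$ shows that
\begin{equation}\label{eq:weight}
w_T(Z)\le(1+\delta)\Gamma\qquad\text{for all $e\in V$ and all feasible }Z\subseteq T+e .
\end{equation}

Let $Z$ be the longest feasible suffix of $T$. If $Z\ne T$, then $c(Z)>1/2$, and
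each element of $Z$ passed a threshold of at least $f(T\setminus Z)/\delta$. Hence
$f(T\setminus Z)\le2\delta g(Z)$, which also holds if $Z=T$. Thus
$f(T)=f(T\setminus Z)+g(Z)\le(1+2\delta)g(Z)$, and \eqref{eq:weight} gives
$F\le(1+\delta)(1+2\delta)\Gamma$.

Every $e\in K$ was offered, because $2c(e)\le c(e)+c(r)\le1$, and its threshold was
at most $F/\delta$. So \eqref{eq:expand} with $H=\emptyset$ and \eqref{eq:offer}
give
\[
f(O\cup T)\le f(T)+w_T(r)+g(K\cap T')+Fc(K)/\delta .
\]
(If $r\in T$, the term $w_T(r)$ is superfluous but non-negative.) Sum over both
chains, use~\eqref{eq:disjoint}, and regroup:
\[
\opt\le\bigl(2+2c(K)/\delta\bigr)F+w_X\bigl((K\cap X)+r\bigr)+w_Y\bigl((K\cap Y)+r\bigr).
\]
The last two sets lie in $O$, so they are feasible and \eqref{eq:weight} applies to
them. This proves the main bound. Its two consequences follow from $c(K)\le1$ and
$\delta<1/16$, since
\[
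(1+\delta)(1+2\delta)(4\delta+2)<3,\qquad
(1+\delta)(1+2\delta)(4+2\delta)=4+14\delta+14\delta^2+4\delta^3<4+15\delta .\qedhere
\]
\end{proof}

\section{Proof of $\CLA$ Algorithm}\label{app:cla}
\begin{proof}[Proof of Lemma~\ref{lem:cla}]
Let $\theta$ be the threshold at which $u$ was appended, and let $\theta=0$ if $u$
is absent. Thresholds decrease, so $g(e)\ge\theta c(e)$ for all $e\in P+u$. As
$c(P+u)>q$ when $u$ is present, in either case
\[
\theta q\le g(P+u)\le M .
\]
The first threshold times $q$ is at least $\Gamma/(\delta^2(1+\delta))$, which
exceeds $3\Gamma/\delta\ge\opt\ge M$ by Lemma~\ref{lem:ka}. So $u$ was not appended
in the first scan.

Consider $e\in A\setminus P$. By~\eqref{eq:fits}, $e$ fits $T$ as long as
$T\subseteq P$, so we may use~\eqref{eq:offer}. If $e\in D$, then
$f(e|P)\le g(e)$. Otherwise $e$ was rejected in the scan preceding that of $u$, at
threshold $(1+\delta)\theta$, or, if $u$ is absent, in the last scan, at threshold
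$\delta^2\Gamma\le\delta M$. Either way
$f(e|P)\le(\theta+\delta\theta+\delta M)c(e)$. Since $c(A)\le1$ and
$\theta c(A)\le2\theta q\le2M$, inequality~\eqref{eq:expand} gives
\[
f(O\cup P)\le f(P\cup H)+g(A\cap D)+\theta c(A\setminus P)+3\delta M .
\]
Moreover,
\[
\theta c(A\setminus P)=\theta c(P\setminus A)+\theta\bigl(c(A)-c(P)\bigr)
\le g(P\setminus A)+\theta\bigl(c(A)-c(P)\bigr).
\]
It remains to bound the last term. It is zero if $u$ is absent. If $u$ is present,
then $c(A)\le q+\delta q\le c(P)+c(u)+\delta q$, so the term is at most
$g(u)+\delta M$. Finally, if $P\cup H$ is infeasible, then $c(P)>1-c(H)\ge c(A)$,
so the term is at most zero.
\end{proof}

\end{document}
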